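# Predictive Control Barrier Functions around a Convex Obstacle: Maximal Domain and Safe Overestimates with Strictly Non-Reversing Trackers

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive control barrier function (CBF) adds a margin to the safety filter of a Reduced order Model (RoM) so that the Full order Model (FoM) obeys a barrier inequality. The known existence theorem assumes that the closed-loop tracking error contracts faster than the barrier gain, and it certifies one constant margin on a restricted set. We extend that theorem to FoMs that follow a lagged copy of their command. We then consider a single-integrator RoM with unconstrained commands, a bounded nominal controller and one convex obstacle. We assume that, up to a bounded residual, the tracker has fading memory, responds equally in all directions, and is strictly non-reversing: the displacement caused by a command pulse stays positive. If the FoM barrier rate exceeds an explicit threshold, the predictor exists for every gain and at every state outside the obstacle where the barrier inequality holds strictly. Moreover, every time-varying margin above a finite level is safe. For linear trackers facing a wall, no such level exists at any state when the rate is below the threshold.

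## 1. Introduction

Many robots are controlled in layers. A safety filter built from a CBF (Ames et al., 2017) corrects a command on a simple model, and an existing tracking controller executes it. Since execution takes time, a command that is safe for the model can be unsafe for the robot.

The usual remedy is to bound the tracking error. Molnar et al. (2022) transfer safety to the FoM when this error decays at a rate $\lambda$ larger than the barrier gain $\alpha$. The same ordering of rates appears in the extensions to simulation functions (Cohen et al., 2024) and recurrent tracking functions (Liu and Mallada, 2025), and in the categorical treatment of Ames et al. (2026). Singular perturbation results rely on a separation of time scales (Di Gregorio et al., 2026). Seiler et al. (2021) handle unmodeled input dynamics by redesigning the filter around an integral quadratic constraint.

Compton, Cohen and Ames (2024), the closest work to this one, keep the filter and add a margin $\delta(x)$ found from rollouts of the FoM. Their existence theorem leaves three questions open. First, its hypothesis concerns the closed loop with the margin already chosen, although a larger margin can itself create larger tracking errors. Can existence be decided from the tracker alone? Second, it needs $\lambda>\alpha$ and certifies only part of the state space. Where does the predictor exist when the tracker is slow? Third, their learning method favors overestimates of the margin, on the premise that these are safe. When is that premise true?

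### 1.1. Our Contribution

We address these questions through the tracker's response to a command pulse.

- **Existence under lag (Theorem 4).** For a general RoM, we allow the FoM to track a lagged copy of the commanded barrier rate. The lag must satisfy a sign condition, and the commanded rate must be bounded below. The resulting margin is explicit and requires no relation between $\lambda$ and $\alpha$. With no lag, the lower bound is unnecessary, and we recover the theorem of Compton et al. with the same constant and set.
- **Maximal domain (Theorem 5).** This is the main result. It treats one convex obstacle, a single-integrator RoM with unconstrained commands, a bounded nominal controller, and an isotropic, strictly non-reversing tracker, which may be nonlinear. If the FoM rate $\alpha_x$ exceeds a threshold $\gamma_*$ of the tracker, then for every $\alpha$ the predictor exists on $\{h>0,\ \dot h+\alpha_xh>0\}$. Apart from equality cases, no larger domain is possible. All margin signals above a finite, state-dependent level are safe.
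- **Converses (Theorem 6).** For a linear tracker facing a wall, no such level exists if $\alpha_x<\gamma_*$. For a class of reversing trackers at high gain, even constant margins all fail, from states arbitrarily far from the wall.

## 2. Background

We use the layered framework of Compton et al. (2024).

**Reduced and Full Order Models:** The RoM is $\dot z=f(z)+g(z)v$, with $z\in\mathbb R^n$ and $v\in\mathcal V$. The FoM, including its tracking controller, is $\dot x=F_{\rm cl}(x,v)$, with $F_{\rm cl}$ locally Lipschitz. A smooth projection $z=\Pi(x)$ couples the two.

**Assumption 1.** There is a continuous map $\Psi$ such that $z_t=\Pi(x_t)$ satisfies $\dot z_t=f(z_t)+g(z_t)\Psi(x_t)$ along the FoM.

**Safety:** Let $\mathcal C_{\rm FoM}=\{x:h(\Pi(x))\ge0\}$ and $h_t=h(z_t)$. Fix $\alpha\ge0$, $\alpha_x>0$ and a nominal controller $k(z)\in\mathcal V$. The safety filter with margin $\delta$ is

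$$
k^\delta_{\rm sf}(z)=\arg\min_{v\in\mathcal V}\tfrac12\|v-k(z)\|^2\quad\text{s.t.}\quad L_fh(z)+L_gh(z)v\ge-\alpha h(z)+\delta. \tag{1}
$$

Define

$$
H(x)=L_fh(\Pi(x))+L_gh(\Pi(x))\Psi(x)+\alpha_xh(\Pi(x)),
$$

so that $H(x_t)=\dot h_t+\alpha_xh_t$.

A *margin signal* is a locally bounded measurable function $d:[0,\infty)\to[0,\infty)$. Its *rollout* is the FoM trajectory under $v_t=k^{d_t}_{\rm sf}(z_t)$. The signal is *admissible at* $x_0\in\mathcal C_{\rm FoM}$ if $H(x_t)\ge0$ for all $t\ge0$. Admissibility gives $h_t\ge e^{-\alpha_xt}h_0$, and hence safety.

Throughout, we assume that (1) is feasible along rollouts, that the closed loop is locally Lipschitz in $(x,\delta)$, and that solutions do not escape in finite time. In Section 4 these properties follow from the other hypotheses for as long as $h_t>0$.

**Predictive CBFs:** The *predictor* $\delta(x)$ is the least constant that is admissible at $x$. By continuous dependence the admissible constants form a closed set, so $\delta(x)$ exists as soon as one constant is admissible. The result we improve is the following.

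**Theorem 1 (Compton et al., 2024, Theorem 6).** *Suppose that along rollouts with constant margin $\delta_0$, a function $V$ and constants $C_h,\rho>0$, $\mu\ge0$ satisfy*

$$
\|L_gh\|\le C_h,\qquad \rho\|\Psi-k^{\delta_0}_{\rm sf}\|\le V,\qquad \dot V\le-\lambda V+\mu.
$$

*If $\lambda\ge\alpha_x>\alpha$ and $\delta_0\ge C_h\mu/(\alpha_x\rho)$, then $\delta_0$ is admissible, and $\delta(x)\le\delta_0$, on*

$$
\mathcal S_{\delta_0}=\mathcal C_{\rm FoM}\cap\Big\{x:(\alpha_x-\alpha)h(\Pi(x))+\delta_0-\tfrac{C_h}{\rho}V(x)\ge0\Big\}.
$$

The original states the bound on $L_gh$ over $\mathcal C_{\rm FoM}$. We state it along rollouts, which is how its proof uses it.

## 3. Predictive CBFs with Overestimated Margins

A learned margin is neither constant nor minimal. This section defines a predictor suited to such margins, shows that it yields safety, and gives a first existence theorem.

### 3.1. Safety with Overestimated Margins

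**Definition 2.** The **upper predictor** at $x\in\mathcal C_{\rm FoM}$ is

$$
\bar\delta(x)=\inf\{\delta_0\ge0:\text{ every margin signal }d\ge\delta_0\text{ is admissible at }x\}\in[0,\infty].
$$

If $\bar\delta(x)<\infty$, then $\delta(x)$ exists and $\delta(x)\le\bar\delta(x)$. The next result uses the recursive feasibility argument familiar from reference governors (Garone et al., 2017).

**Proposition 3 (Overestimates $\implies$ Safety).** *Let $\bar\delta(x_0)<\infty$ and $0=t_0<t_1<\dots\to\infty$. On $[t_j,t_{j+1})$, hold any margin $d_j>\bar\delta(x_{t_j})$. Then $\bar\delta(x_{t_j})$ is nonincreasing in $j$, and $h_t\ge e^{-\alpha_xt}h_0$ for all $t$.*

*Proof.* Take any $\delta_0\in(\bar\delta(x_{t_j}),d_j]$. Holding $d_j$ until $t_{j+1}$ and then using any signal $d\ge\delta_0$ is admissible at $x_{t_j}$. Thus $H\ge0$ on $[t_j,t_{j+1}]$ and $\bar\delta(x_{t_{j+1}})\le\delta_0$. Induction on $j$ completes the proof. ∎

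### 3.2. Existence under Lagged Tracking

When commands are unconstrained, no bound on the tracking error holds for all signals $d\ge\delta_0$: the command can jump by any amount, while $\Psi(x_t)$ is continuous. We therefore compare the FoM with a lagged copy of its command.

A *profile* is a locally absolutely continuous function $s:[0,\infty)\to\mathbb R$ with $s(\infty)=1$ and $|s'|$ bounded by a decaying exponential. It is the step response of the operator

$$
(\mathcal Gw)_t=s(0)w_t+\int_0^ts'(a)w_{t-a}\,da.
$$

Let $w_t=L_fh(z_t)+L_gh(z_t)v_t$ be the commanded barrier rate. A rollout has **lagged tracking** if, for almost every $t$,

$$
\dot h_t\ge(\mathcal Gw)_t-\varepsilon_t,\qquad \varepsilon_t=\nu+(E-\nu)e^{-\lambda t},\qquad w_t\ge-W, \tag{2}
$$

where $E\ge\nu\ge0$, $\lambda>0$ and $W\ge0$. The filter never lowers the commanded rate, so the last inequality holds whenever the nominal controller satisfies it.

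For a function $\phi$, write $\overline\phi(a)=\operatorname{ess\,sup}_{b\ge a}\phi(b)$ and $\underline\phi(a)=\operatorname{ess\,inf}_{b\ge a}\phi(b)$.

**Theorem 4 (Existence under Lagged Tracking).** *Let Assumption 1 hold, and let $s$ be a profile with*

$$
s(0)\ge0,\qquad \gamma:=\alpha_x-\alpha s(0)>0,\qquad p:=s+s'/\gamma\ge0\ \text{ a.e.}
$$

*Define*

$$
D=W\int_0^\infty(\overline s-s+p-\underline p)\,da+E\int_0^\infty(\overline s-\underline p)\,da .
$$

*Suppose that $x_0\in\mathcal C_{\rm FoM}$ and*

$$
\alpha_x\delta_0\ge\lambda\nu+(\alpha+\gamma-\lambda)_+E+\alpha\gamma D,\qquad \gamma(h_0-D)+s(0)\delta_0-E\ge0. \tag{3}
$$

*Then every margin signal $d\ge\delta_0$ whose rollout satisfies (2) is admissible at $x_0$. In particular, $\delta(x_0)\le\delta_0$ if (2) holds for $d\equiv\delta_0$, and $\bar\delta(x_0)\le\delta_0$ if it holds for all $d\ge\delta_0$. If $s\equiv1$, then $D=0$ and the condition $w_t\ge-W$ can be dropped.*

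The proof is in Appendix A. To recover Theorem 1, take

$$
s\equiv1,\qquad \nu=\frac{C_h\mu}{\rho\lambda},\qquad E=\max\Big\{\nu,\frac{C_h}{\rho}V(x_0)\Big\}.
$$

For $\lambda\ge\alpha_x$, the first condition in (3) is $\delta_0\ge C_h\mu/(\alpha_x\rho)$. It implies $\delta_0\ge\nu$, so the second condition describes exactly $\mathcal S_{\delta_0}$.

**Remark.** One-sided bounds for scalar Volterra equations under sign conditions on the kernel are classical (Levin, 1973, 1977; Staffans, 1981), and Appendix A is an argument of that kind. Both existence proofs follow the point at which the system would come to rest, an idea close to the reduction of Artstein (1982). The geometric argument of Appendix B is what permits curved obstacles with arbitrarily large commands.

**Example 1 (Dead Time).** The proof of Theorem 4 uses only inequalities between signals, so it also applies to delayed trackers. Take $h(z)=z$, $k\equiv-W$ and $\dot z=\mathcal Gv$, with $s(a)=(1-e^{-\alpha_x(a-\tau)})_+$. Then $E=\nu=0$ and $D=W(\tau+1/\alpha_x)$. Every signal $d\ge\alpha D$ is admissible from rest at $h_0\ge D$.

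Conversely, a constant margin $\delta\le\alpha D$ leaves the filter inactive until $h=(\delta+W)/\alpha$. As $h_0\to\infty$, the robot arrives there at speed $W-o(1)$ and keeps that speed for a further time $\tau$. Admissibility then forces $\delta\ge\alpha D-W-o(1)$. The coefficient of $\alpha$ in (3) is therefore exact for this system.

## 4. Application to Obstacle Avoidance: The Maximal Domain

Near a curved obstacle, past commands point along past normals. The resulting error in (2) can grow with the commands, so Theorem 4 does not settle this case. We now give a result whose tracking hypothesis involves neither the filter nor the obstacle.

**Setting:** The RoM is $\dot z=v$ with $\mathcal V=\mathbb R^n$. The obstacle $\mathcal O$ is a nonempty closed convex set, and $h(z)=\operatorname{dist}(z,\mathcal O)$ outside it, with unit normal $\mathbf n(z)=\nabla h(z)$. The nominal controller is locally Lipschitz and satisfies $\|k\|\le W$ for some $W>0$. The filter is

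$$
v=k(z)+\big(d-\alpha h(z)-\mathbf n(z)\cdot k(z)\big)_+\mathbf n(z).
$$

**Assumption 2.** There are constants $c_1,c_2>0$ and functions $E(x_0),L(x_0)\ge0$ with the following property. For every $x_0$ and every locally bounded measurable command $v$, the FoM solution exists for all $t\ge0$, and

$$
\Psi(x_t)=\int_0^t\partial_tS(t,\tau)v_\tau\,d\tau+e_t,
$$

$$
|\partial_tS(t,\tau)|\le c_1e^{-c_2(t-\tau)},\qquad\|e_t\|\le E(x_0),\qquad\|e_t-e_0\|\le L(x_0)t.
$$

The kernel $S$ is scalar, measurable, and $C^1$ in $t$, with $S(\tau,\tau)=0$. It may depend on $x_0$ and $v$.

Thus $S(t,\tau)$ is the displacement at time $t$ attributed to a unit command pulse at time $\tau$. We use three properties of this family of kernels.

- The tracker is **non-reversing** if all its kernels satisfy $S(t,\tau)\ge\sigma(t-\tau)$ for one nondecreasing function $\sigma\ge0$ that is not identically zero.
- It is **strictly non-reversing** if, in addition, $\sigma(a)>0$ for all $a>0$.
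- Its **recoil rate** $\gamma_*$ is the least $\gamma\ge0$ such that all its kernels satisfy $\partial_tS\ge-\gamma S$. If there is none, $\gamma_*=\infty$.

**Theorem 5 (Existence on the Maximal Domain).** *In the setting above, let Assumptions 1 and 2 hold with a non-reversing tracker. Let $\alpha\ge0$ be arbitrary, and put $\beta=c_1W/c_2+E(x_0)$.*

*(a) There is a constant $\kappa$, depending only on $c_1,c_2,\sigma$, such that*

$$
h_0\ge\kappa\beta,\quad d\ge W+\kappa(1+\alpha)\beta\quad\implies\quad h_t>0\ \ \forall t\ge0.
$$

*If $\alpha_x>\gamma_*$, then $\kappa$ can be chosen, depending also on $\alpha_x$ and $\gamma_*$, so that all these signals are admissible.*

*(b) If the tracker is strictly non-reversing and $\alpha_x>\gamma_*$, then*

$$
h_0>0,\quad H(x_0)>0\quad\implies\quad\delta(x_0)\le\bar\delta(x_0)<\infty .
$$

The proof is in Appendix B. Every state at which the predictor exists has $h\ge0$ and $H\ge0$, so (b) can miss only states with $h=0$ or $H=0$. The constant in (a) is independent of the gain, the obstacle and the dimension.

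**Example 2 (Nonlinear Double Integrator).** Let $\ddot z=-k_1(x)\dot z+k_2(x)v+\Delta(x)$, where the scalars $k_1,k_2$ lie between positive constants and $\Delta$ is bounded. Assumption 2 holds with

$$
\partial_tS(t,\tau)=k_2(x_\tau)\exp\Big(-\int_\tau^tk_1(x_{t'})\,dt'\Big).
$$

This tracker is strictly non-reversing and has $\gamma_*=0$. The domain is therefore maximal for all $\alpha$ and $\alpha_x$. This includes the double integrator of Compton et al. (2024), with any positive tracking gain.

**Example 3 (Linear Trackers).** Let

$$
\dot z=C\xi,\qquad\dot\xi=A\xi+Bv+\Delta(x),\qquad\int_0^tCe^{A\tau}B\,d\tau=s(t)I, \tag{4}
$$

with $A$ Hurwitz, $\Delta$ bounded and $s(\infty)=1$. Assumption 2 holds with $S(t,\tau)=s(t-\tau)$, and this kernel is non-reversing exactly when $s\ge0$. Since $s$ is analytic, strict non-reversal, positivity of $s$ on $(0,\infty)$, and $\gamma_*<\infty$ are equivalent.

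For instance, take $\ddot\Psi+k_d\dot\Psi+k_p\Psi=k_pv$ with $k_p,k_d>0$. The quantity $k_p(s-1)^2+(s')^2$ decreases strictly from $k_p$, so $s>0$ on $(0,\infty)$ however small the damping is. Against a wall, the loop with the filter active has characteristic polynomial $X^3+k_dX^2+k_pX+\alpha k_p$, which is unstable for $\alpha>k_d$. Theorem 5 applies at these gains too.

## 5. Limits of Predictive CBFs

We now show that the conditions on the tracker cannot be dropped.

**Theorem 6 (Nonexistence).** *Consider (4) with $n=1$, $\Delta=0$, $h(z)=z$, $\mathcal V=\mathbb R$ and $k\equiv-W<0$.*

*(a) If $\alpha_x<\gamma_*$, then $\bar\delta(x)=\infty$ at every $x\in\mathcal C_{\rm FoM}$. If $s$ takes a negative value, then for every $x_0$ and $\delta_0$, some bounded signal $d\ge\delta_0$ drives $h$ below zero.*

*(b) Suppose that $s'(0)=0$, that $s>0$ on $(0,a_*)$ for some $a_*>0$, and that $s(a_*)=0>s'(a_*)$. There is an $\alpha_0$ such that, for all $\alpha\ge\alpha_0$, every constant margin gives $\inf_th_t=-\infty$ from every state with $\xi_0=A^{-1}BW$. Thus $\delta(x_0)$ does not exist at these states, whatever $z_0$ and $\alpha_x$ are.*

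The proof is in Appendix C. The states in (b) are those cruising at the nominal velocity.

The profile $s(t)=1-e^{-t}(1+t+t^3)$ satisfies the hypotheses of (b). Indeed, $e^ts(t)/t^2$ is convex, tends to $1/2$ at zero and is negative at $t=1$, so its first zero is simple.

## 6. Conclusion

For a convex obstacle and an isotropic tracker, the pulse response gives conditions under which a predictive CBF exists on the maximal domain at every gain and tolerates all sufficiently large margins. For linear trackers facing a wall, the recoil rate is the exact threshold for this tolerance. The maximal-domain result uses unconstrained commands. It does not cover actuator saturation, anisotropic trackers, several obstacles, or the borderline case $\alpha_x=\gamma_*$.

## Appendix A. Proof of Theorem 4

We show that (2), (3) and $d\ge\delta_0$ imply $H(x_t)\ge0$. Call $t$ a *record* of a function $\psi$ if $\psi_t=\min_{[0,t]}\psi$. We use two elementary facts.

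**(F1)** If $\psi$ is locally absolutely continuous, $\psi_0\ge0$, and $\dot\psi\ge0$ at almost every record where $\psi<0$, then $\psi\ge0$. Indeed, the running minimum is locally absolutely continuous. Its derivative vanishes off the record set and equals $\dot\psi$ almost everywhere on it.

**(F2)** Let $\phi\ge0$ be nonincreasing and integrable. If $\psi$ is bounded and $\int_0^a\psi\le Ka$ for all $a\ge0$, then $\int_0^\infty\phi\psi\le K\int_0^\infty\phi$. This follows by integrating over the superlevel sets of $\phi$, which are intervals starting at zero.

Define

$$
q_t=h_t-h_0-\int_0^ts(a)w_{t-a}\,da,\qquad y_t=h_0+q_t+\int_0^tw_\tau\,d\tau .
$$

For negative times put $w=q=0$ and $y=h_0$. By (2), $\dot q\ge-\varepsilon\ge-E$ for almost every $t\ge0$. Split $D=M_1+M_2$ into the nonnegative terms

$$
M_1=W\!\int(\overline s-s)+E\!\int(\overline s-1),\qquad M_2=W\!\int(p-\underline p)+E\!\int(1-\underline p).
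$$

Set $\ell_t=M_2+(\varepsilon_t-s(0)\delta_0)/\gamma$. This function is nonincreasing, and $\ell_0\le h_0$ by (3). It also satisfies

$$
\dot\ell+\alpha\ell\le\delta_0-\alpha M_1-\varepsilon. \tag{5}
$$

Indeed, after multiplication by $\gamma$, (5) reads $\lambda\nu+(\alpha+\gamma-\lambda)\varepsilon_t+\alpha\gamma D\le\alpha_x\delta_0$, which follows from (3).

**Step 1: $y\ge\ell$.** Let $t$ be a record of $y-\ell$. Since $\ell$ is nonincreasing, $y_t\le y_{t-a}$ for all $a\ge0$. Hence $\int_0^aw_{t-b}\,db\le Ea$. By (F2) and $w\ge-W$,

$$
h_t-y_t=\int_0^\infty(\overline s-1)w_{t-a}\,da-\int_0^\infty(\overline s-s)w_{t-a}\,da\le M_1 .
$$

The filter gives $w_t\ge\delta_0-\alpha h_t$. With (5), at almost every record,

$$
\dot y\ge\delta_0-\alpha(y+M_1)-\varepsilon\ge\dot\ell-\alpha(y-\ell).
$$

Now (F1) gives $y\ge\ell$.

**Step 2: averaging.** The function $\underline p$ is nonnegative, nondecreasing and tends to one. It therefore agrees almost everywhere with the distribution function of a probability measure $\pi$ on $[0,\infty)$, whose mean is $\int(1-\underline p)$. Since $y_{t-b}\ge\ell_t$ for all $b\ge0$, Fubini's theorem gives

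$$
h_0+q_t+\int_0^\infty\underline p(a)w_{t-a}\,da=\int(y_{t-b}+q_t-q_{t-b})\,\pi(db)\ge\ell_t-E\!\int(1-\underline p).
$$

Adding $\int(p-\underline p)w_{t-a}\,da\ge-W\int(p-\underline p)$ yields

$$
h_t+\frac1\gamma\int_0^ts'(a)w_{t-a}\,da\ge\ell_t-M_2.
$$

**Step 3: the barrier inequality.** By (2) and $s(0)\ge0$, for almost every $t$,

$$
\begin{aligned}
H(x_t)&\ge s(0)(\delta_0-\alpha h_t)+\int_0^ts'(a)w_{t-a}\,da-\varepsilon_t+\alpha_xh_t\\
&\ge\gamma(\ell_t-M_2)+s(0)\delta_0-\varepsilon_t=0 .
\end{aligned}
$$

Continuity extends this to every $t$. The bound $w\ge-W$ was used only against the weights $\overline s-s$ and $p-\underline p$, which vanish when $s\equiv1$. ∎

## Appendix B. Proof of Theorem 5

We show that the filter's corrections stay in a narrow cone about a recent normal, whatever their size. Let $P$ be the projection onto $\mathcal O$, and write $\mathbf n_t=\mathbf n(z_t)$.

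**Lemma 7.** *Let $o\in\mathcal O$, and let $\bar{\mathbf n}$ be a unit vector with $\bar{\mathbf n}\cdot(o'-o)\le0$ for all $o'\in\mathcal O$. If $\bar{\mathbf n}\cdot(z-o)>0$, then*

$$
h(z)\ge\bar{\mathbf n}\cdot(z-o),\qquad\bar{\mathbf n}\cdot\mathbf n(z)\ge\frac{\bar{\mathbf n}\cdot(z-o)}{\|z-o\|}.
$$

*Proof.* We have $\bar{\mathbf n}\cdot(z-o)\le\bar{\mathbf n}\cdot(z-Pz)=h(z)\,\bar{\mathbf n}\cdot\mathbf n(z)$, and $h(z)\le\|z-o\|$. ∎

**Normalization.** Fix $x_0$ with $h_0>0$ and a signal $d\ge\delta_0$. While $h_t>0$, the command has norm at most $2W+d_t$, so the rollout continues. If it reaches $\mathcal O$, extend the command by zero.

Let $S$ be the kernel for this command, and put $m_0=\sup\sigma>0$. The limit $m(\tau)=S(\infty,\tau)$ lies in $[m_0,c_1/c_2]$. Define

$$
s(t,\tau)=\frac{S(t,\tau)}{m(\tau)},\qquad u_t=m(t)\big(d_t-\alpha h_t-\mathbf n_t\cdot k(z_t)\big)_+,
$$

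$$
\dot b_t=e_t+\int_0^t\partial_tS(t,\tau)k(z_\tau)\,d\tau,\qquad b_0=0.
$$

Up to the first contact with $\mathcal O$,

$$
z_t=z_0+b_t+\int_0^ts(t,\tau)u_\tau\mathbf n_\tau\,d\tau,\qquad\|\dot b_t\|\le\beta,\qquad u_t\ge m_0(\delta_0-W-\alpha h_t)_+. \tag{6}
$$

We have $s\ge0$. Both $|s(t,\tau)-1|$ and $|\partial_ts(t,\tau)|$ are at most $\omega(t-\tau)$, where

$$
\omega(a)=\frac{c_1}{m_0}\max\{1,1/c_2\}e^{-c_2a},\qquad\Omega:=\int_0^\infty\omega.
$$

**Constants.** Choose $\eta\in(0,1/20]$, and then $\epsilon>0$ such that $\omega(1/(2\epsilon))\le1/2$ and $16\epsilon\Omega\le\eta$. For the admissibility claims, also require

$$
\gamma':=\alpha_x(1-3\eta)-\gamma_*>0,\qquad\epsilon(1+4\Omega)\le\alpha_x/2.
$$

Put $r=200\beta/(\eta\epsilon)$, so that $\beta\le\epsilon r$, and assume

$$
\delta_0\ge W+2\alpha r+5\epsilon r/m_0. \tag{7}
$$

With $\kappa=\max\{400/(\eta\epsilon),\,1000/(\eta m_0)\}$, the hypotheses of (a) give (7) and $h_0\ge r$.

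**The rest point.** Let

$$
\bar z_t=z_0+b_t+\int_0^tu_\tau\mathbf n_\tau\,d\tau,\qquad y_t=\operatorname{dist}(\bar z_t,\mathcal O).
$$

Let $[0,t^*)$ be the maximal interval on which

$$
h_t>0,\qquad y_t>0,\qquad\mathbf n(\bar z_t)\cdot\mathbf n_t>1/2. \tag{8}
$$

Then $t^*>0$, and almost everywhere on this interval

$$
u_t/2-\beta\le\dot y_t\le u_t+\beta. \tag{9}
$$

Call a finite time in $[0,t^*]$ an *anchor* if it is a record of $e^{-\epsilon t}y_t$. The anchors form a closed set containing zero.

**Step 1: the past is small at an anchor.** If $t_0$ is an anchor and $0\le a\le t_0$, then $y_{t_0-a}\ge e^{-\epsilon a}y_{t_0}$. By (9),

$$
\int_{t_0-a}^{t_0}u_\tau\,d\tau\le2(\epsilon y_{t_0}+\beta)a\le4\epsilon\max\{y_{t_0},r\}\,a. \tag{10}
$$

By (F2),

$$
R(t_0):=\int_0^{t_0}\omega(t_0-\tau)u_\tau\,d\tau\le4\epsilon\Omega\max\{y_{t_0},r\}.
$$

Suppose that $t_0>0$ and $y_{t_0}<r$. Then $h_{t_0}\le y_{t_0}+R(t_0)<2r$. By (6) and (7), $u\ge5\epsilon r$ just before $t_0$, which contradicts (10). Thus every positive anchor has $y_{t_0}\ge r$. Since $R(0)=0$, every anchor satisfies

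$$
y_{t_0}>0,\qquad R(t_0)\le4\epsilon\Omega\,y_{t_0}\le\eta y_{t_0}/4. \tag{11}
$$

**Step 2: the drift is dominated after an anchor.** Fix a finite $t_1\le t^*$. Let $t_0$ be the last anchor in $[0,t_1]$, and put $Y=y_{t_0}$. For $t\in[t_0,t_1]$, write $\theta=\epsilon(t-t_0)$ and define

$$
\chi_t=1-2\eta+\frac{\eta}{1+\theta},\qquad I_t=\int_{t_0}^ts(t,\tau)u_\tau\,d\tau,
$$

$$
Q_t=\int_{t_0}^t(\chi_\tau-\chi_t)\min\{s(t,\tau),1\}u_\tau\,d\tau.
$$

Note that $0\le Q_t\le\eta I_t$. We claim that

$$
2\beta(t-t_0)\le\eta Y/4+Q_t. \tag{12}
$$

There is no anchor in $(t_0,t_1]$, so $y_t\ge Ye^\theta$. By (9), $\int_{t_0}^tu\ge Y(e^\theta-1)-\beta\theta/\epsilon$.

If $\theta\ge1$ and $\tau$ lies in the first half of $[t_0,t]$, then $s(t,\tau)\ge1/2$ and

$$
\chi_\tau-\chi_t\ge\frac{\eta\theta}{(2+\theta)(1+\theta)}\ge\frac{\eta}{6\theta}.
$$

Integrating over that half gives

$$
Q_t\ge\frac{\eta}{12\theta}\Big(Y(e^{\theta/2}-1)-\frac{\beta\theta}{2\epsilon}\Big)\qquad(\theta\ge1). \tag{13}
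$$

Suppose that $Y\ge r$. Then $\beta/\epsilon\le Y$, so (13) gives $Q_t\ge\eta Y\theta/96$ for $\theta\ge1$. Also $2\beta(t-t_0)\le\eta Y\theta/100$ for every $\theta$. This proves (12), using $Q_t$ when $\theta\ge1$ and $\eta Y/4$ when $\theta\le1$.

The only other case is $t_0=0$ with $Y=h_0<r$. It does not occur in (a), and Step 5 treats it for (b).

**Step 3: the cone.** Assume (12) on $[t_0,t_1]$. Put $o=P\bar z_{t_0}$ and $\bar{\mathbf n}=\mathbf n(\bar z_{t_0})$. By (6),

$$
z_t-o=Y\bar{\mathbf n}+\int_{t_0}^ts(t,\tau)u_\tau\mathbf n_\tau\,d\tau+\varrho_t, \tag{14}
$$

where

$$
\varrho_t=b_t-b_{t_0}+\int_0^{t_0}(s(t,\tau)-1)u_\tau\mathbf n_\tau\,d\tau.
$$

By (11) and (12),

$$
\|\varrho_t\|\le\beta(t-t_0)+R(t_0)\le3\eta Y/8+Q_t/2.
$$

The function $\Gamma_t(\xi)=\bar{\mathbf n}\cdot\xi-\chi_t\|\xi\|$ is superadditive and positively homogeneous, and $\Gamma_t(\xi)\ge-2\|\xi\|$. If $\bar{\mathbf n}\cdot\mathbf n_\tau\ge\chi_\tau$ on $[t_0,t)$, then (14) gives

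$$
\Gamma_t(z_t-o)\ge\eta Y+Q_t-2\|\varrho_t\|\ge\eta Y/4>0 .
$$

Lemma 7 now gives $h_t>0$ and the strict inequality $\bar{\mathbf n}\cdot\mathbf n_t>\chi_t$. The premise is vacuous at $t=t_0$, so by continuity these conclusions hold on all of $[t_0,t_1]$.

The vector $\bar z_t-o$ has the form (14), with $s$ replaced by one and $\varrho_t$ by $b_t-b_{t_0}$. The same estimate gives $y_t>0$ and $\bar{\mathbf n}\cdot\mathbf n(\bar z_t)>\chi_t$.

We have $\chi_t>0.9$. Two unit vectors whose inner products with $\bar{\mathbf n}$ exceed $0.9$ have mutual inner product above $2(0.9)^2-1>1/2$. Hence (8) holds at $t_1$.

If $t^*$ were finite, taking $t_1=t^*$ would extend (8) beyond $t^*$. Thus $t^*=\infty$ under the hypotheses of (a), which proves its first claim.

**Step 4: the barrier inequality.** By Lemma 7 and (14),

$$
h_t\ge Y+(1-2\eta)I_t-\|\varrho_t\|\ge(1-3\eta)(Y+I_t).
$$

For $\tau\in[t_0,t]$, Step 3 gives $0\le\mathbf n_t\cdot\mathbf n_\tau\le1$. Since $\partial_ts\ge-\gamma_*s$,

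$$
\dot h_t=\mathbf n_t\cdot\dot b_t+\int_0^t\partial_ts(t,\tau)u_\tau\,\mathbf n_t\cdot\mathbf n_\tau\,d\tau\ge\mathbf n_t\cdot\dot b_t-\gamma_*I_t-R(t_0).
$$

Therefore

$$
H(x_t)\ge\alpha_x(1-3\eta)Y+\gamma'I_t+\mathbf n_t\cdot\dot b_t-R(t_0). \tag{15}
$$

If $Y\ge r$, then $\beta+R(t_0)\le\epsilon(1+4\Omega)Y\le\alpha_xY/2$, so $H(x_t)\ge0$. This completes (a).

**Step 5: starting near the obstacle.** For (b), it remains to prove (12) and $H(x_t)\ge0$ on $[0,t_1]$ when $t_0=0$ and $Y=h_0<r$. Here $\bar{\mathbf n}=\mathbf n_0$ and $R(t_0)=0$.

When choosing $\eta$, require also that

$$
3\eta\alpha_xh_0+2\sqrt\eta\,\beta\le H(x_0)/2.
$$

We have $\dot b_0=\Psi(x_0)$ and $\|\dot b_t-\dot b_0\|\le L't$, where $L'=L(x_0)+c_1W$. Choose $T_1>0$ with

$$
2\beta T_1\le\eta h_0/4,\qquad L'T_1\le H(x_0)/2.
$$

Then (12) holds for $t\le T_1$. The right side of (13) grows exponentially, so (12) also holds for $t\ge T_2$, for some $T_2\ge T_1$. Neither $T_1$ nor $T_2$ depends on $d$ or $\delta_0$.

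If $t_1\ge T_1$, put $J=\int_0^{T_1/2}u$. On $[0,T_1/2]$ we have $h_\tau\le h_0+\beta T_1+(1+\omega(0))J$, so (6) gives

$$
J\ge\frac{m_0T_1}{2}\Big(\delta_0-W-\alpha\big(h_0+\beta T_1+(1+\omega(0))J\big)\Big).
$$

Hence $J\to\infty$ as $\delta_0\to\infty$, uniformly over $d\ge\delta_0$.

By strict non-reversal, $s_1:=c_2\sigma(T_1/2)/c_1$ lies in $(0,1]$. For $\tau\le T_1/2$ and $t\ge T_1$ we have $s(t,\tau)\ge s_1$. Thus, for $t\ge T_1$,

$$
I_t\ge s_1J,\qquad Q_t\ge(\chi_{T_1/2}-\chi_{T_1})s_1J .
$$

Choose $\delta_0$ satisfying (7) and so large that these bounds give $Q_t\ge2\beta T_2$ and $\gamma'I_t\ge\beta$. Then (12) holds throughout $[0,t_1]$. Step 3 now applies at every anchor and gives $t^*=\infty$. Inequality (15) gives $H(x_t)\ge0$ for $t\in[T_1,t_1]$.

For $t\le\min\{T_1,t_1\}$, Step 3 gives $\|\mathbf n_t-\mathbf n_0\|\le2\sqrt\eta$. By (15),

$$
H(x_t)\ge H(x_0)-3\eta\alpha_xh_0-2\sqrt\eta\,\beta-L'T_1\ge0 .
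$$

Every signal $d\ge\delta_0$ is therefore admissible at $x_0$. ∎

## Appendix C. Proof of Theorem 6

We use one large pulse in the margin for (a), and a sequence of growing rebounds for (b). In both parts, $v=-W+u$ with $u_t=(d_t+W-\alpha h_t)_+$.

**Part (a).** For the first claim put $\phi=s'+\alpha_xs$ and $Z_t=H(x_t)$. For the second put $\phi=s$ and $Z_t=h_t$. In both cases there are $0<a_1<a$ and $c>0$ with $\phi\le-c$ on $[a-a_1,a]$.

Let $d=\delta_1\ge\delta_0$ on $[0,a_1)$ and $d=\delta_0$ afterwards, and put $J=\int_0^{a_1}u$. Below, $O(1)$ denotes terms bounded independently of $\delta_1$.

On $[0,a_1]$ we have $h_t\le O(1)+\|s\|_\infty J$. Hence $J\ge a_1(\delta_1-O(1)-\alpha\|s\|_\infty J)$, and so $J\to\infty$ as $\delta_1\to\infty$.

If $h$ becomes negative on $[0,a]$, there is nothing left to prove. Otherwise $u\le\delta_0+W$ on $[a_1,a]$, and linearity gives

$$
Z_a=O(1)+\int_0^a\phi(a-\tau)u_\tau\,d\tau\le O(1)-cJ.
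$$

This is negative for large $\delta_1$, which proves both claims.

**Part (b).** For a constant margin $\delta$, put $q=z-(\delta+W)/\alpha$ and $\tilde\xi=\xi-A^{-1}BW$. Then

$$
\dot q=-W+C\tilde\xi,\qquad\dot{\tilde\xi}=A\tilde\xi+Bu,\qquad u=\alpha(-q)_+ .
$$

Define

$$
N=W+\|\tilde\xi\|,\qquad\kappa_0=\min\Big\{1,\frac{|s'(a_*)|}{2\|e^{Aa_*}B\|}\Big\}.
$$

Call a time an *impact* if $q\le0$ and $\dot q\le-\kappa_0N$. Since $\tilde\xi_0=0$, the first time with $q\le0$ is an impact.

We show that for large $\alpha$, every impact is followed by another at which $N$ has at least doubled. Then $\tilde\xi$ is unbounded. A lower bound on $h$ would bound $u$, and hence $\tilde\xi$, so the result follows.

Shift an impact to time zero, and scale $(q,\tilde\xi,W)$ so that $N=1$. This leaves the form of the equations unchanged. Write

$$
q_t=U_t-\varphi_t,\qquad U_t=\int_0^ts(t-\tau)u_\tau\,d\tau.
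$$

Then $\varphi_0\ge0$, $\dot\varphi_0\ge\kappa_0$ and $|\dot\varphi|,|\ddot\varphi|\le K$, where $K\ge1$ depends only on $(A,B,C)$. Since $s(0)=s'(0)=0$, we may enlarge $K$ so that $s(t)\le Kt^2$ for all $t$. All limits below are uniform over impacts.

**Step 1: at most one early sign change.** By analyticity, there is a positive $T<\min\{a_*,\kappa_0/(4K)\}$ such that $s(t)/t^{3/2}$ increases on $(0,T]$. The identity

$$
\frac{s(t-\tau)}{t^{3/2}}=\frac{s(t-\tau)}{(t-\tau)^{3/2}}\Big(1-\frac\tau t\Big)^{3/2}
$$

shows that $U_t/t^{3/2}$ is nondecreasing there.

On the same interval, $\dot\varphi_t\ge\kappa_0/2$ and $\varphi_t\ge t\dot\varphi_t-Kt^2/2$. These give $\tfrac32\varphi_t>t\dot\varphi_t$, so $\varphi_t/t^{3/2}$ strictly decreases. Thus $q_t/t^{3/2}$ strictly increases on $(0,T]$, and it is negative for small $t$. We also have

$$
\varphi_t\ge\varphi_0+\kappa_0t/2\ge(1+\varphi_0)\kappa_0t/2\qquad(0\le t\le T). \tag{16}
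$$

**Step 2: the rebound is short and large.** Fix $\epsilon\in(0,T]$ and suppose that $q<0$ on $(0,\epsilon]$. Since $U_\epsilon\le\varphi_\epsilon$,

$$
J':=\int_0^{\epsilon/2}u\le\frac{\varphi_\epsilon}{s(\epsilon/2)}\le K_\epsilon(1+\varphi_0).
$$

For $t\le\epsilon/2$, (16) gives $-q_t\ge(1+\varphi_0)(\kappa_0t/2-KK_\epsilon t^2)$. Hence $J'\ge\alpha c_\epsilon(1+\varphi_0)$. The constants $K_\epsilon,c_\epsilon>0$ depend only on $\epsilon$ and the tracker, so the two bounds on $J'$ conflict for large $\alpha$.

Thus $q$ changes sign at a time $\theta>0$ that tends to zero as $\alpha\to\infty$, and $q>0$ on $(\theta,T]$. Put $J=\int_0^\theta u$. By (16),

$$
K\theta^2J\ge U_\theta=\varphi_\theta\ge(1+\varphi_0)\kappa_0\theta/2,
$$

so $J/(1+\varphi_0)\to\infty$.

**Step 3: the next impact.** From $\theta$ until its next zero, $q$ equals

$$
\hat q_t=\int_0^\theta s(t-\tau)u_\tau\,d\tau-\varphi_t.
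$$

As $\alpha\to\infty$, $\hat q/J\to s$ in $C^1[T,a_*+1]$. The first zero of $s$ in this interval is $a_*$, and it is simple. Hence the next zero $t'$ of $q$ exists and tends to $a_*$. At that time,

$$
\dot q_{t'}/J\to s'(a_*),\qquad N_{t'}/J\to\|e^{Aa_*}B\|>0.
$$

By the choice of $\kappa_0$, for all large $\alpha$ the time $t'$ is an impact with $N_{t'}\ge2$. ∎
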